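\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\sink}{u_{\mathrm s}}
\newcommand{\Ds}{\Delta_{\mathrm s}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\hO}{\widehat O}
\newcommand{\hP}{\widehat P}
\newcommand{\dist}{\operatorname{dist}}

\title{Entrywise Distributed Solvers for One-Sink Laplacian Systems\\
without Hitting Times or Granularity Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Laplacian systems $Lx=b$ in which only one coordinate of $b$ is
negative and each node wants its own coordinate of $x$ to relative error
$\epsilon$. Gillani and Bagchi solve them in the GP-CONGEST model, where a
node sends one short message per round. Their solver takes
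$\tO(\thit+(\kappa\epsilon)^{-2})$ rounds, where $\thit\ge n/2$ is the
hitting time, and covers only coordinates above a granularity factor $\kappa$.
For polynomially bounded integer inputs and $2^{-n}\le\epsilon\le 1/2$, we
give three randomized solvers, whose bounds we state up to powers of
$\log(1/\epsilon)$. The first approximates every coordinate, however small,
in $\tO(n)$ GP-CONGEST rounds. The second gives the original guarantee, for
inverse-polynomial $\kappa$, in $n^{o(1)}(\sqrt n+D+\Delta)$ GP-CONGEST
rounds, where $D$ is the diameter and $\Delta$ the maximum degree. None of
these three terms can be dropped. The third approximates every coordinate in
$n^{o(1)}(n^{3/4}+n^{2/3}D^{1/3})$ rounds of the standard CONGEST model. To
our knowledge this is the first bound for that task that is sublinear on all
networks with $D\le n^{1-\Omega(1)}$.
\end{abstract}

\section{Introduction}
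Voltages, escape probabilities and effective resistances are all obtained from
linear systems in a graph Laplacian. Spielman and Teng~\cite{ST} showed how to
solve these systems in nearly linear time on a single machine. When the graph
is itself a communication network, one would like its nodes to solve the system
by exchanging short messages, each learning its own potential.

Two kinds of distributed guarantee are available. Gillani and Bagchi~\cite{GB}
consider \emph{one-sink} systems, in which all current leaves through a single
grounded node. They obtain relative error at every node whose potential exceeds
a threshold set by a parameter $\kappa$. Their round count grows with the hitting
time and with $1/\kappa^2$. Forster et al.~\cite{FGLPSY} need only
$n^{o(1)}(\sqrt n+D)\log(1/\epsilon)$ CONGEST rounds, but measure error in the
energy norm, and let a node talk to all its neighbors at once.

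Neither result handles small potentials well. Join every node of a path to the
sink and inject current at one end: the potentials decay exponentially along the
path. In general a normwise solver must be run to $\Omega(n)$ bits of precision
to resolve every node, and the bound of~\cite{FGLPSY} then exceeds $n^{3/2}$.
Recent sequential algorithms avoid this loss~\cite{GNY,FGY}. They do so by
treating the orders of magnitude one after another, in up to $n$ dependent
phases, so they do not by themselves give a sublinear number of rounds.

We remove the hitting time and the granularity factor from the main theorem
of~\cite{GB}, for polynomially bounded integer inputs. Table~\ref{tab} compares
our bounds with those that follow from earlier work on general networks.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Solver & Model & Coordinates & Rounds\\
\midrule
Gillani and Bagchi~\cite{GB} & GP-CONGEST & above $\kappa>0$ & $\tO(\thit+(\kappa\epsilon)^{-2})$\\
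Collecting the graph & GP-CONGEST & all & $\tO(|E|)$\\
Forster et al.~\cite{FGLPSY}, simulated & GP-CONGEST & above $\kappa\ge0$ & $\hO(\Delta\Lambda(\sqrt n+D))$\\
\textbf{Theorem~\ref{main}(a)} & GP-CONGEST & all & $\tO(n)$\\
\textbf{Theorem~\ref{main}(b)} & GP-CONGEST & above $\kappa\ge0$ & $\hO(\sqrt{n\Lambda}+\Lambda(D+\Delta))$\\
\midrule
Forster et al.~\cite{FGLPSY} & CONGEST & all & $\hO(\Ds(\sqrt n+D))$\\
\textbf{Theorem~\ref{main}(c)} & CONGEST & all & $\hO(n^{3/4}+n^{2/3}D^{1/3})$\\
\bottomrule
\end{tabular}
\caption{Rounds for relative error $\epsilon$ on polynomially bounded integer
inputs. Here $\Ds\le n-1$ is the degree of the sink,
$\Lambda=\min\{\Ds,\log(2/\kappa)\}$, and $\hO$ hides $n^{o(1)}$ and powers of
$\log(1/\epsilon)$. The rows for~\cite{FGLPSY} use the precision given by
Lemma~\ref{range}.}
\label{tab}
\end{table}

\subsection{Our Approach}
We cover the network by overlapping clusters with two properties. The solution
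spans only polylogarithmically many binary orders of magnitude, or
\emph{levels}, on each cluster. Also, every node has a cluster from which its
random walk almost never escapes before absorption. It follows that the
potential of a node is almost entirely determined by larger potentials on the
boundary of its cluster. The system is thus nearly acyclic, and letting every
cluster repeatedly solve its own part gives the $\tO(n)$ bound.

To go faster, we sweep through the levels and wake only the clusters at the
current front. This is efficient when the levels contain many nodes. Long runs
of thin levels are crossed in a single jump, using precomputed first-passage
probabilities to random terminals. Distances to random landmarks certify in
advance how long a jump is safe.

\subsection{Our Model}
The network is a connected undirected graph $G=(V,E,w)$ with $n$ nodes, hop
diameter $D$ and Laplacian $L$. Every node has at most $\Delta$ neighbors, and
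$d_v=\sum_u w_{vu}$. A designated sink $\sink$ has $\Ds$ neighbors, and
$U=V\setminus\{\sink\}$. The weights are positive integers and the entries of
$b$ are integers, all of size $n^{O(1)}$. This assumption is usual for CONGEST
and is made in~\cite{FGLPSY}, whereas~\cite{GB} states its theorem for real
inputs. Each node knows $n$, the polynomial bound, the error parameters, its
$O(\log n)$-bit identifier, its incident weights and its entry of $b$.

In a round of \emph{CONGEST}, a node may send $O(\log n)$ bits to every
neighbor. In a round of \emph{GP-CONGEST}~\cite{GB}, it may send $O(\log n)$
bits to just one neighbor, and it receives everything sent to it. We count
rounds. The ``time'' of~\cite{GB} is the number of rounds multiplied by
$\max_v d_v$, a factor that affects all GP-CONGEST bounds equally. Local
computation is not charged, and our nodes do more of it than those of~\cite{GB}.

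Logarithms are binary. The notation $\tO$ hides powers of $\log(n/\epsilon)$,
and $\hO$ additionally hides a factor $n^{o(1)}$. An event holds \emph{w.h.p.}\
if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice.
Outputs are floating-point numbers of $\tO(1)$ bits.

\subsection{Our Results}
\begin{theorem}[Entrywise Distributed Solver]\label{main}
Let $G$ and $b$ have polynomially bounded integer entries as above, with
$b_v\ge0$ for $v\in U$ and $\sum_v b_v=0$. Let $x$ solve $Lx=b$ with
$x(\sink)=0$. Let $2^{-n}\le\epsilon\le1/2$ and $0\le\kappa<1$, and put
$\Lambda=\min\{\Ds,\log(2/\kappa)\}$, so that $\Lambda=\Ds$ if $\kappa=0$.
There are randomized algorithms that give every node $v$ a number $\hat x(v)$
such that, w.h.p.,
\[
0\le\hat x(v)\le x(v)\ \text{ for all }v,\qquad
\hat x(v)\ge(1-\epsilon)x(v)\ \text{ whenever }d_v\,x(v)\ge\kappa,
\]
within each of the following bounds:
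\begin{enumerate}
\item[(a)] $\tO(n)$ rounds of GP-CONGEST, even for $\kappa=0$;
\item[(b)] $\hO\big(\sqrt{n\Lambda}+\Lambda(D+\Delta)\big)$ rounds of GP-CONGEST;
\item[(c)] $\hO\big(n^{3/4}+n^{2/3}D^{1/3}\big)$ rounds of CONGEST, even for $\kappa=0$.
\end{enumerate}
\end{theorem}

The commute time identity, applied at a node of least $d_v$, gives
$\thit\ge n/2$. So on every graph, part (a) is at least as fast as~\cite{GB} up
to logarithmic factors, and it covers all coordinates. For
$\kappa\ge n^{-O(1)}$, part (b) reads $\hO(\sqrt n+D+\Delta)$. The next theorem
shows that each of these terms is needed, and that (a) is optimal as a function
of $n$ up to logarithmic factors. We do not know whether (c) is optimal.

\begin{theorem}[Lower Bounds]\label{lower}
Suppose a GP-CONGEST algorithm, on the inputs of Theorem~\ref{main}, achieves
w.h.p.\ $|\hat x(v)-x(v)|\le x(v)/2$ whenever $d_vx(v)\ge2$. Then it needs
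$\Omega(\Delta)$ rounds on stars, $\Omega(D)$ rounds on paths, and
$\sqrt n/\log^{O(1)}n$ rounds on some graphs with $\Delta\le3$ and
$D=O(\log^2n)$.
\end{theorem}

\subsection{Paper Organization}
Section~\ref{related} discusses earlier work. Section~\ref{process} relates
one-sink systems to an acyclic process. Section~\ref{solver} gives the solvers
and proves both theorems. Section~\ref{general} treats more general systems, and
Section~\ref{conclusion} lists open questions.

\section{Related Work}\label{related}
Gillani and Bagchi~\cite{GB} read the solution off the stationary queue
occupancies of a packet process. Forster et al.~\cite{FGLPSY} gave the first
almost optimal normwise solver in CONGEST, with a lower bound derived
from~\cite{DasSarma}. Anagnostides et al.~\cite{ALHZG} expressed that solver
through part-wise aggregation, which makes it faster on networks with good
shortcuts. We use their version as a black box. Dufoulon, Moses and
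Pandurangan~\cite{DMP} spread rumors and build spanning trees by small-message
gossip in $\tO(\sqrt n+D)$ rounds. Their nodes answer all callers at once, which
GP-CONGEST does not allow.

Entrywise Laplacian solving was studied by Chen et al.~\cite{CGNPY}. Ghadiri,
Nguyen and Yang~\cite{GNY} introduced threshold decay, which settles coordinates
in decreasing order of size. Farfan, Ghadiri and Yang~\cite{FGY} reached
almost-linear sequential time by adding a low-diameter cover for a distance
defined by hitting probabilities, built from solves with random right-hand
sides. Their paper is the closest to ours in technique. The cover and the sweep
through levels are ideas from~\cite{FGY,GNY}. We build the cover differently,
with the random shifts of Miller, Peng and Xu~\cite{MPX}.

Several other ingredients are classical. Repeated solves on overlapping domains
are Schwarz's alternating method, and running them without synchronization is
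chaotic relaxation~\cite{CM}. The process $\hP$ below is a truncated Doob
transform. Shortcuts through sampled nodes come from Ullman and
Yannakakis~\cite{UY} and are standard for distributed shortest
paths~\cite{Nanongkai,Elkin}. Handling small fragments locally and large ones
over a global tree follows Kutten and Peleg~\cite{KP}. Our global tree is built
by repeated contraction, as in~\cite{AKPW}.

\section{One-Sink Laplacian Systems and a Nearly Equivalent Acyclic Process}
\label{process}

\subsection{One-Sink Laplacian Systems}
Fix a power of two $N=n^{O(1)}$ that is at least $\max_vd_v$, at least
$\|b\|_1$, and at least a large constant times $n$. Let $\eta$ be the largest
power of two not exceeding $\epsilon N^{-6}$. Let $M$ be the restriction of $L$
to $U$ and let $g=M^{-1}$. From now on vectors are indexed by $U$, and
\emph{we divide $b$ by $N^2$}; the output is scaled back at the end. Then
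$x=gb$. A \emph{source} is a node with $b_v>0$.

Let $h(v,u)$ be the probability that the random walk from $v$ visits $u$ before
$\sink$, with $h(v,v)=1$. Then $g(v,u)=h(v,u)g(u,u)$. The number $g(u,u)$ is the
effective resistance between $u$ and $\sink$, so it lies in $[1/N,N]$. The
symmetry of $g$ and the Markov property give
\begin{equation}\label{harnack}
\begin{gathered}
h(u,v)\ge h(v,u)/N^2,\qquad h(v,a)\ge h(v,u)h(u,a),\\
g(v,a)\ge h(v,u)g(u,a),\qquad x(v)\ge h(v,u)x(u).
\end{gathered}
\end{equation}
Adjacent nodes of $U$ have $h(v,u)\ge1/N$. Also $x\le1$ everywhere, and
$x\ge N^{-3}$ at sources. Define the \emph{level} of $v$ as
\[
\ell(v)=\lfloor\log(1/x(v))\rfloor\ge0 .
\]
It is infinite exactly on the components of $G[U]$ that have no source.

\begin{lemma}\label{range}
Every finite level is at most $\lambda_{\max}:=(2\Ds+3)\log N$.
\end{lemma}
\begin{proof}
Work in a component of $G[U]$ that has a source. Let $t<t'$ be consecutive
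values of $x$ there. Let $m(t)$ be the largest value at most $t$ taken at a
neighbor of $\sink$, or $0$ if there is none. Sum the equations $Mx=b$ over
$\{u:x(u)\le t\}$. Since $b\ge0$, the current entering this set from higher
nodes is at most the current it sends to $\sink$, which is at most $Nm(t)$. Some
edge enters the set, and it carries current at least $t'-t$. Hence
$t'-t\le Nm(t)$.

So the least value is taken at a neighbor of $\sink$. From the value at one such
neighbor to the next, or from the last to the maximum, $x$ grows by a factor at
most $1+nN\le N^2$. The maximum is at least $N^{-3}$.
\end{proof}

\subsection{The Descending Process}
For $C\subseteq U$, let $\partial C$ be the set of nodes of $U\setminus C$ with
a neighbor in $C$. Put $\bar C=C\cup\partial C$, and let $M_C$ be the
restriction of $M$ to $C$. The next lemma is proved in Section~\ref{seccover}.
The quantity $B$ in it is the broadcast time of Lemma~\ref{backbone}.

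\begin{lemma}[Cover]\label{cover}
There is a known integer $K=O(\log n\cdot\log(N/\eta))$, with
$K\ge3\log(N/\eta)$, for which the following holds. W.h.p., the nodes can
compute $O(\log n)$ families of disjoint connected subsets of $U$, called
\emph{clusters}, and a cluster $C_v\ni v$ for every $v\in U$, such that
\begin{enumerate}
\item[(i)] the walk from $v$ reaches $\partial C_v$ before $\sink$ with
probability at most $\eta$;
\item[(ii)] $h(u,u')\ge2^{-K}$ for every cluster $C$ and all $u,u'\in\bar C$.
\end{enumerate}
Each node learns the names and sizes of its clusters. This takes $\tO(n)$
rounds, or alternatively $\hO(\sqrt n+B)$ rounds, in either model.
\end{lemma}

By (ii) and \eqref{harnack}, \emph{the levels within any $\bar C$ differ by at
most $K$}. For $u\in\partial C_v$, let $P(v,u)$ be the probability that $u$ is
the first node outside $C_v$ visited by the walk from $v$. All other entries of
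$P$ are zero. Let $f(v)=(M_C^{-1}b_C)(v)$ with $C=C_v$. For any vector $y$,
\begin{equation}\label{local}
(f+Py)(v)=(M_C^{-1}a)(v),\quad\text{where } C=C_v,\quad
a(v')=b_{v'}+\sum_{u\in\partial C}w_{v'u}\,y(u)\ \ (v'\in C).
\end{equation}
In particular $x=f+Px$. By (i), the rows of $P$ sum to at most $\eta$.

On the nodes of finite level define
\[
\hP(v,u)=\begin{cases}P(v,u)\,x(u)/x(v)&\text{if }\ell(u)<\ell(v),\\
0&\text{otherwise.}\end{cases}
\]
A \emph{descending path} is a sequence $v_0,v_1,\dots$ with every
$\hP(v_i,v_{i+1})>0$. Its \emph{weight} is the product of these entries. Each
step lowers the level by at least $1$ and at most $K$.

\begin{lemma}[Descent]\label{descent}
If $x(v)>0$, then $1-2\eta-f(v)/x(v)\le\sum_u\hP(v,u)\le1$.
\end{lemma}
\begin{proof}
Divide $x(v)=f(v)+\sum_uP(v,u)x(u)$ by $x(v)$. If $\ell(u)\ge\ell(v)$ then
$x(u)<2x(v)$, so such nodes contribute at most $2\eta$.
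\end{proof}

\section{Distributed Solver}\label{solver}
We describe the algorithms, derive Theorem~\ref{main} from lemmas about their
subroutines, and then prove those lemmas. Only polynomially many randomized
operations are performed, so w.h.p.\ all of them succeed. We assume this
throughout. The letter $c$ denotes a sufficiently large constant.

\subsection{The Algorithm}
We need two primitives.

\begin{lemma}[Backbone]\label{backbone}
W.h.p., in $O(B)$ rounds the nodes can learn a number $B$ and build a spanning
tree rooted at $\sink$, of depth at most $B$, over which one message can be
broadcast in $B$ rounds. In CONGEST, $B=\Theta(D)$. In GP-CONGEST,
$\Delta\le B\le n^{o(1)}(D+\Delta)$.
\end{lemma}

A \emph{local solve} on a connected set $C\subseteq U$ takes a vector $a\ge0$ on
$C$ and a precision $p=\tO(1)$. It returns $\tilde z\ge0$ such that, in every
coordinate,
\[
M_C^{-1}a-2^{-p}\|a\|_\infty\le\tilde z\le M_C^{-1}a .
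\]

\begin{lemma}[Local solves]\label{solves}
Suppose the nodes know the names and sizes of their sets. W.h.p.:
\begin{enumerate}
\item[(i)] One local solve takes $\tO(|C|)$ GP-CONGEST rounds on $G[C]$.
\item[(ii)] Take a family of connected sets, with each node in $O(\log n)$ of
them. Let $q\ge1$, and let $\nu$ be a known bound on the total size of the sets
with more than $q$ nodes. One local solve on every set takes
$\hO(q+\nu/q+B)$ rounds in total, in either model.
\item[(iii)] Any $\sigma$ local solves on $C$ take $\hO(\sigma+|C|)$ CONGEST
rounds on $G[C]$.
\end{enumerate}
\end{lemma}

Each node $v$ keeps an estimate $y(v)$, initially $0$. We call $y$
\emph{$(\lambda,\alpha)$-accurate} if $0\le y\le x$ and
$y(v)\ge(1-\alpha)x(v)$ whenever $\ell(v)\le\lambda$. Initially $y$ is
$(-1,0)$-accurate.

\paragraph{Refreshing a cluster.}
To \emph{refresh} $C$, perform a local solve with the vector $a$ of
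\eqref{local} and $p=K+\log(N/\eta)$. Every $v$ with $C_v=C$ then sets
$y(v)\leftarrow\max\{y(v),\tilde z(v)\}$.

If $y\le x$, then $a(v')\le d_{v'}x(v')\le N2^Kx(v)$ for all $v,v'\in C$. Hence,
when $C_v=C$,
\begin{equation}\label{refresh}
(f+Py)(v)-\eta x(v)\le\tilde z(v)\le(f+Py)(v)\le x(v).
\end{equation}
Refreshing therefore preserves $y\le x$. If $y$ is $(\lambda,\alpha)$-accurate
and $\ell(v)=\lambda+1$, then Lemma~\ref{descent} shows that refreshing $C_v$
gives
\begin{equation}\label{advance}
y(v)\ge\big((1-\alpha)(1-2\eta)-\eta\big)x(v)\ge(1-\alpha-3\eta)x(v).
\end{equation}

\paragraph{Algorithm \textsc{Free-Solve}, for part (a).}
Compute the cover. Then, for $\tO(n)$ rounds, every node sends its current
estimate to its neighbors in cyclic order, and every cluster refreshes
repeatedly by Lemma~\ref{solves}(i), using the latest values received. The
cyclic sending and the $O(\log n)$ families of clusters take turns.

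\paragraph{Algorithm \textsc{Front-Solve}, for parts (b) and (c).}
This algorithm has a target level $\lambda^*$ and a front $\lambda$ known to all
nodes. The \emph{band} at the front is
\[
W_\lambda=\{u\in U:\ 2^{-\lambda-2}\le y(u)\le2^{-\lambda+K}\}.
\]
For part (c) it runs in \emph{jump mode}, with integer parameters
$r\le s\le n$, where $r$ is a power of two.
\begin{enumerate}
\item Build the backbone and the cover. In jump mode, run \textsc{Prepare}. Set
$\lambda\leftarrow-1$.
\item While $\lambda<\lambda^*$:
\begin{enumerate}
\item If in jump mode and $\lambda\ge2K$: stop if $W_\lambda$ is empty, and
otherwise compute $R=\min_{u\in W_\lambda}\mu(u)$. If $R>4rK$, take the largest
power of two $k$ with $4kK<R$, run \textsc{Jump}$(\lambda,k)$, and set
$\lambda\leftarrow\lambda+k$.
\item If no jump was made, run \textsc{Step}$(\lambda)$ and set
$\lambda\leftarrow\lambda+1$.
\end{enumerate}
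\end{enumerate}
The subroutines and the function $\mu$ are as follows.

\medskip\noindent\textsc{Step}$(\lambda)$.
If $\lambda<2K$, refresh every cluster. Otherwise refresh every cluster $C$ for
which $\bar C$ meets $W_\lambda$.

\medskip\noindent\textsc{Prepare}.
Let $H$ be the graph on $U$ in which two nodes are adjacent if they lie in a
common $\bar C$, and let $\dist$ be its hop distance. The \emph{landmarks} are
the sources together with a sample of $U$ at rate $\min\{1,c\log n/s\}$. Each
node of finite level computes its distance $\mu(v)$ in $H$ to the nearest
landmark.

For every power of two $k\in[r,s]$, sample a set $T_k\subseteq U$ of
\emph{terminals} at rate $\min\{1,c\log(N/\eta)/k\}$. Each node $v$ computes a
row $Q_k(v,\cdot)$ indexed by $T_k$, as described in Section~\ref{secjump}. It
estimates from below the probability that the chain $P$, after leaving $v$,
first meets $T_k$ at each terminal.

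\medskip\noindent\textsc{Jump}$(\lambda,k)$.
Repeat the following $J=O(\log(N/\eta))$ times. Every $t\in T_k$ with
\begin{equation}\label{window}
\eta\,2^{-\lambda-k-1}\le y(t)\le2^{-\lambda+2kK}
\end{equation}
announces $y(t)$ to all nodes over the backbone. Every $v$ computes
$\sum_tQ_k(v,t)y(t)$ over the announced terminals, rounds it down with relative
error at most $\eta$, and adopts it if it exceeds $y(v)$.

\subsection{Overall Analysis}
\begin{lemma}[Band]\label{band}
Let $y$ be $(\lambda,1/2)$-accurate. Every node of $W_\lambda$ has level in
$[\lambda-K-1,\lambda+2]$. If $\lambda\ge2K$ and $\lambda<\ell(v)<\infty$, then
a descending path of length between $1$ and $\ell(v)-\lambda$ leads from $v$ to
$W_\lambda$.
\end{lemma}
\begin{proof}
If $u\in W_\lambda$ then $x(u)\ge2^{-\lambda-2}$. If also $\ell(u)\le\lambda$,
then $x(u)\le2y(u)\le2^{-\lambda+K+1}$. This proves the first statement.

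Sources have level at most $3\log N\le K$, so $f$ vanishes at nodes of level
above $2K$. By Lemma~\ref{descent}, we can descend from $v$ until we first reach
a node $u$ with $\ell(u)\le\lambda$. Then $\ell(u)>\lambda-K$ and
$x(u)/2\le y(u)\le x(u)$, so $u\in W_\lambda$.
\end{proof}

In the next two lemmas $y$ is $(\lambda,\alpha)$-accurate before the call, with
$\alpha\le1/2$.

\begin{lemma}\label{step}
After \textsc{Step}$(\lambda)$, the vector $y$ is
$(\lambda+1,\alpha+3\eta)$-accurate. If $S$ is a known bound on the number of
steps, then all steps together take $\hO(\sqrt{nS}+SB)$ rounds in either model.
\end{lemma}

\begin{lemma}\label{jump}
In CONGEST, \textsc{Prepare} takes $\hO(s+\sqrt n+D)$ rounds. Every call
\textsc{Jump}$(\lambda,k)$ made by \textsc{Front-Solve} has $r\le k\le s$ and
leaves $y$ $(\lambda+k,\alpha+N^4\eta)$-accurate. If there are $S'$ jumps, they
take $\tO(n/r+S'D)$ rounds together.
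\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Part (a).}
Let $n_\lambda$ be one plus the number of nodes with level within $2K$ of
$\lambda$. Let $\ell(v)=\lambda$. The nodes of $\bar C_v$, and their neighbors
in $U$, are all counted in $n_\lambda$. So within $\tO(n_\lambda)$ rounds of any
moment, every node of $\partial C_v$ sends its estimate to all its neighbors,
and $C_v$ then starts and completes a refresh.

Different nodes of $C_v$ may hold copies of an estimate of different ages. This
is harmless, because estimates only increase, all copies are at most $x$, and
\eqref{local} is monotone. By \eqref{advance}, a
$(\lambda-1,\alpha)$-accurate state becomes $(\lambda,\alpha+3\eta)$-accurate
within $\tO(n_\lambda)$ rounds. Finally,
\[
\sum_{\lambda=0}^{\lambda_{\max}}n_\lambda\le\lambda_{\max}+1+(4K+1)n=\tO(n),
\qquad 3\eta(\lambda_{\max}+1)\le\epsilon .
\]

\emph{Correctness in parts (b) and (c).}
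Take $\lambda^*=\min\{\lambda_{\max},\lceil\log(N^3/\kappa)\rceil\}$. A node
with positive potential that met the threshold $\kappa$ before scaling has
level at most $\lambda^*$. There are at most $\lambda_{\max}+1\le N^2$
iterations, each adding at most $N^4\eta$ to $\alpha$. So
$\alpha\le\epsilon\le1/2$ throughout. If the algorithm stops at an empty band,
Lemma~\ref{band} shows that no finite level exceeds $\lambda$. Nodes with
$x(v)=0$ output $0$.

\emph{Time in part (b).}
Apply Lemma~\ref{step} with $S=\lambda^*+1=\tO(\Lambda)$, and add the costs of
Lemmas~\ref{cover} and~\ref{backbone}.

\emph{Time in part (c).}
The landmarks have $\tO(n/s)$ distinct levels, since $\tO(n/s)$ nodes are
sampled and sources have level at most $3\log N$. An edge of $H$ changes the
level by at most $K$. So whenever $R$ is computed, some landmark has level
within $KR+K+2$ of $\lambda$.

At a step with $\lambda\ge2K$ we have $R\le4rK$, so $\lambda$ is within
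$O(rK^2)$ of a landmark level. Hence there are $S=\tO(nr/s)$ steps. At a jump of
length $k$ we have $R\le8kK$, so $\lambda$ is within $O(kK^2)$ of a landmark
level. Such a jump advances the front by $k$. There are thus $O(K^2)$ jumps per
landmark level and per value of $k$, and $S'=\tO(n/s)$ jumps in all.

Computing $R$ takes $O(D)$ rounds per iteration. The total is
\[
\hO\Big(s+\sqrt n+\frac nr+n\sqrt{\frac rs}+\frac{nr}{s}\,D\Big).
\]
Choose $s=\min\{n,\lceil n^{3/4}+n^{2/3}B^{1/3}\rceil\}$, and let $r$ be the
largest power of two at most $n/s$. Then $n/r\le2s$. The last two terms are
$O(n^{3/2}/s)=O(n^{3/4})$ and $O(n^2D/s^2)=O(n^{2/3}D^{1/3})$.
\end{proof}

\subsection{Analyzing the Primitives}
We use three elementary facts about GP-CONGEST.
\begin{itemize}
\item In a tree of depth $d$, any $j$ messages can be pipelined to the root, and
individual replies returned along the same routes, in $O(d+j)$ rounds. End
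markers tell the root when everything has arrived.
\item A convergecast takes $d$ rounds. Once subtree sizes are known, a broadcast
takes $d+\Delta\log n$ rounds. Each node serves its largest subtree first, and a
path from the root enters a different subtree at most $\log n$ times.
\item If nodes forward information to their neighbors in cyclic order, it
travels along a path in time at most the sum of the degrees on the path. Any
node is adjacent to at most three nodes of a shortest path. So flooding a
connected graph on $j$ nodes takes at most $3j$ rounds.
\end{itemize}
We also use the following form of the main observation of~\cite{MPX}.

\begin{claim}\label{gap}
Let $(c_a)$ be finitely many reals. Let $(\delta_a)$ be independent nonnegative
integers with $\Pr[\delta_a\ge i]=\beta^i$ for all integers $i\ge0$. For an
integer $j\ge1$, with probability at least $\beta^j$ one of the numbers
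$c_a+\delta_a$ exceeds all the others by at least $j$.
\end{claim}
\begin{proof}
For every real $t$, $\Pr[\delta_a\ge t+j]\ge\beta^j\Pr[\delta_a\ge t]$.
Conditioning on the other variables, $a$ leads by $j$ with at least $\beta^j$
times the probability that it attains the maximum. Sum over $a$. The former
events are disjoint, and the latter cover all outcomes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{backbone}]
In CONGEST take a BFS tree. In GP-CONGEST try the guesses $X=2,4,8,\dots$ for
$\max\{D,\Delta\}$. Only nodes with at most $X$ neighbors take part in a guess.
Put $\xi=2^{-\sqrt{\log n}}$.

Maintain a partition into rooted trees, initially singletons. In a phase, view
each tree as one vertex of the contracted graph. Each vertex $a$ draws
$\delta_a$ with $\beta=1-\xi/3$. Each vertex joins the $a$ that maximizes
$\delta_a$ minus its distance to $a$, with ties broken by identifier. W.h.p.\
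all shifts are $O(\xi^{-1}\log n)$, so this needs that many flooding steps of
the contracted graph. Each flooding step consists of a broadcast in the trees,
an exchange between neighbors and a convergecast. Trees are then re-rooted and
attached along the edges by which the winning values arrived.

A phase multiplies the depth plus one by $O(\xi^{-1}\log n)$. An edge is
contracted if the winner at one endpoint leads by $3$. By Claim~\ref{gap}, it
survives the phase with probability at most $\xi$. Run
$i=\lceil\log(2X)/\sqrt{\log n}\rceil=O(\sqrt{\log n})$ phases. The depth and
the number of rounds are at most $n^{o(1)}X$, and each edge survives with
probability at most $1/(2X)$. If $X\ge\max\{D,\Delta\}$, a union bound along a
shortest path puts any given node in the tree of $\sink$ with probability at
least $1/2$.

Repeat this $c\log n$ times, each time rooting the tree of $\sink$ at $\sink$.
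Every node keeps its parent from a tree in which its depth is least. This least
depth strictly decreases along parent pointers, so we get one tree of depth at
most $n^{o(1)}X$. One exchange and one convergecast test whether a member has a
non-member neighbor. If none has, the tree spans $G$, and $\sink$ announces
success. W.h.p.\ this happens by the first guess $X\ge\max\{D,\Delta\}$.
\end{proof}

A \emph{$\rho$-congested aggregation} is specified by connected node sets,
called parts, with each node in at most $\rho$ parts. A node knows the names of
its parts and holds an $O(\log n)$-bit value for each. It must learn, for each,
a given commutative and associative aggregate of the values in that part. We use
two published results.

\begin{theorem}[{\cite[Section 4 and Theorem A.9]{ALHZG}}, building on \cite{FGLPSY}]
\label{blackbox}
A Laplacian system on a connected $n$-node graph with polynomially bounded
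integer weights can be solved w.h.p., to relative error $\epsilon'$ in the
energy norm, using $n^{o(1)}\log(1/\epsilon')$ CONGEST rounds and
$n^{o(1)}$-congested aggregations.
\end{theorem}

This is their theorem for the model that adds to CONGEST a $\rho$-congested
aggregation at cost $\rho$, which satisfies their Assumption~4.1. They allow
common random bits. Our calls have inputs of polynomial length, so by Newman's
argument~\cite{Newman} $O(\log n)$ common bits suffice, and one aggregation
distributes them.

\begin{theorem}[{\cite[Theorem 5]{Koutis}}]\label{sparsify}
On a weighted graph with $j$ nodes and Laplacian $L'$, in $\log^{O(1)}j$ CONGEST
rounds one can compute a reweighted subgraph with $j\log^{O(1)}j$ expected edges
whose Laplacian lies between $\frac12L'$ and $\frac32L'$ with probability
$1-o(1)$.
\end{theorem}

\begin{claim}\label{aggregate}
For sets and parameters as in Lemma~\ref{solves}(ii), where the sets may also
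contain $\sink$, one $\rho$-congested aggregation inside every set takes
$\tO(\rho(q+\nu/q+B))$ rounds in total, in either model.
\end{claim}
\begin{proof}
Each node shares its time among its $O(\rho\log n)$ parts. In sets with more
than $q$ nodes, every node of every part becomes a \emph{portal} of that part
with probability $\min\{1,c\log n/q\}$. A portal has key $0$, and any other node
has its positive identifier as its key. Within each part, flood the least key.

A part with at most $q$ nodes finishes in $3q$ steps. In a larger part, w.h.p.\
every node $v$ has a portal among its $q$ nearest nodes. Take a shortest path
from $v$ to a nearest portal. Except for the last two, its nodes have all their
neighbors in the part strictly closer to $v$ than the portal is. The degrees on
the path therefore sum to at most $3q+2\Delta$. So the flood finishes in
$O(q+\Delta)$ steps in GP-CONGEST, and in $O(q)$ steps in CONGEST.

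Each node points to a neighbor that first gave it the final key. This defines a
forest, rooted at the portals or, if there are none, at a single node. Replaying
the times of these first deliveries backwards gives a convergecast, and
replaying them forwards gives a broadcast. Between the two, the portals send
their partial aggregates to $\sink$, which combines them by part and replies to
each portal. There are $\tO(1+\rho\nu/q)$ portals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{solves}]
Compute $\|a\|_\infty$ up to a factor of two, normalize, and round $a$ to
$\tO(1)$ bits. Entrywise $0\le M_C^{-1}\le g$, so
$\|M_C^{-1}\|_\infty\le N^2$, while $\|M_C\|_\infty\le2N$. It suffices to
reduce the residual by a factor $2^{\tO(1)}$. Subtracting the resulting error
bound and truncating at zero makes the error one-sided.

(i) Flooding builds a spanning tree of $G[C]$. A CONGEST round on $G[C]$ costs
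at most $|C|$ rounds. Run Theorem~\ref{sparsify}, and send the sparsifier and
the excesses $e_v=d_v-\sum_{u\in C}w_{vu}$ to the root. The root obtains a
matrix $\widetilde M$ with $\frac12M_C\preceq\widetilde M\preceq\frac32M_C$. The
iteration
\[
z\leftarrow z+\tfrac12\widetilde M^{-1}(a-M_Cz)
\]
contracts the energy norm of the error by $2/3$, so rounding to $\tO(1)$ bits is
harmless. One iteration needs an exchange, a collection at the root and
individual replies, which take $\tO(|C|)$ rounds. With a time limit of
$\tO(|C|)$, a trial succeeds with probability at least $1/2$; sets of constant
size are simply collected whole. Run $c\log n$ trials and keep one whose
residual is small enough.

(ii) We use Gremban's reduction~\cite{Gremban}. Take two copies of $G[C]$ with
doubled weights, and join the two copies of $v$ by an edge of weight $e_v$ when
$e_v>0$. Some $e_v$ is positive, so this graph is connected. Its Laplacian maps
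$(z,-z)$ to $2(M_Cz,-M_Cz)$. Attach $n$ virtual unit-weight leaves to one
vertex, so that polynomial bounds and failure probabilities refer to $n$. Each
real node simulates its copies and leaves. A part that is not a single leaf
projects to a connected subset of $C$, and congestion at most doubles.

Now use iterative refinement. Scale the residual so that its largest entry is
about $N^c$ and round it to integers. Apply Theorem~\ref{blackbox} with
$\epsilon'=N^{-c}$, round the answer, scale it back and add it to the iterate.
All condition numbers are polynomial in $N$, so for large $c$ this halves the
residual. A local solve thus consists of $\hO(1)$ CONGEST rounds and
$n^{o(1)}$-congested aggregations on $G[C]$. A CONGEST round costs at most $B$
rounds in either model, and Claim~\ref{aggregate} handles the aggregations.

(iii) Use the same reduction, but perform each aggregation over spanning trees
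of its parts, built by Bor\r{u}vka's method. For one part this takes
$O(|C|\log n)$ rounds and $O(\log n)$ messages per edge. One local solve then
takes $\hO(|C|)$ rounds and sends $\hO(1)$ messages over each edge. With
independent random starting delays, algorithms of length $d$ and total edge load
$j$ run together in $O(j+d\log n)$ rounds w.h.p.~\cite{LMR,Ghaffari}. A leader
distributes the $\sigma$ delays in $O(\sigma+|C|)$ rounds.
\end{proof}

\subsection{Analyzing the Cover}\label{seccover}
\begin{proof}[Proof of Lemma~\ref{cover}]
Put $\Gamma=N^{10}/\eta^2$. Each family comes from an independent repetition of
the following experiment, and there are $c\log n$ repetitions.

Every $a\in U$ draws $\delta_a$ as in Claim~\ref{gap}, with $\beta=1/2$. W.h.p.\
all shifts are at most $\delta^*=\lceil c\log n\rceil$. Let
\[
z(v)=\sum_ag(v,a)\Gamma^{\delta_a}\ge1/N,\qquad
\pi_v(a)=g(v,a)\Gamma^{\delta_a}/z(v).
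\]
Let $p_j(v)$ be the probability, under $\pi_v$, that bit $j$ of the identifier
is $1$. Its numerator and denominator are solutions of systems in $M$ whose
right-hand sides are at most $\Gamma^{\delta^*}$. So $O(\log n)$ local solves on
the components of $G[U]$ give each $v$ estimates $\tilde p_j(v)$ with error at
most $1/\Gamma$. Let $a(v)$ be the string obtained by rounding these estimates
to bits, and put
\[
I(v)=\sum_j|\tilde p_j(v)-a_j(v)| .
\]
Identifiers have at most $N$ bits. Hence
\begin{align}
&\pi_v(a(v))\ge1-I(v)-N/\Gamma,\label{c1}\\
&\pi_v(a)\ge1-\xi\ \text{ with }\xi\le\tfrac14
\quad\Longrightarrow\quad a(v)=a\ \text{ and }\ I(v)\le N(\xi+1/\Gamma).\label{c2}
\end{align}
Give $v$ the \emph{label} $a(v)$ if $I(v)\le1/4$. The clusters are the connected
components of equally labeled nodes. Call $v$ \emph{interior} if
$I(v)\le2N^2/\Gamma$.

\emph{Choice of $C_v$.}
Apply Claim~\ref{gap} with $j=1$ and $c_a=\log_\Gamma g(v,a)$, over the
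component of $v$. With probability at least $1/2$, some $a$ has
$\pi_v(a)\ge1-N/\Gamma$, and then $v$ is interior by \eqref{c2}. So w.h.p.\
every $v$ is interior in some repetition. Let $C_v$ be its cluster there.

\emph{Property (i).}
Let $v$ be interior with label $a$. By \eqref{c1},
$1-\pi_v(a)\le3N^2/\Gamma$. Suppose $h(v,u)\ge\eta/N$, and put
$\gamma=\eta/N^3$. By \eqref{harnack},
$\gamma g(v,a')\le g(u,a')\le g(v,a')/\gamma$ for all $a'$. Therefore
\[
1-\pi_u(a)\le\frac{3N^2}{\Gamma\gamma^2}=\frac3{N^2}.
\]
By \eqref{c2}, $a(u)=a$ and $I(u)\le4/N$, so $u$ has label $a$. No node of
$\partial C_v$ has that label. Each is thus visited with probability below
$\eta/N$, and a union bound gives (i).

\emph{Property (ii).}
If $v$ has label $a$, then $\pi_v(a)\ge1/2$ by \eqref{c1}. So
$g(v,a)\ge1/(2N\Gamma^{\delta^*})$, and both $h(v,a)$ and $h(a,v)$ are at least
$1/(2N^2\Gamma^{\delta^*})$. Passing through $a$, and allowing one edge at each
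end, we get $h(u,u')\ge1/(4N^6\Gamma^{2\delta^*})$ for $u,u'\in\bar C$. Take
$K=\log(4N^6\Gamma^{2\delta^*})$.

\emph{Time.}
For the first bound, find components and their sizes by flooding, and use
Lemma~\ref{solves}(i). For the second, find them by Bor\r{u}vka's method with
random star merges, which needs $O(\log n)$ exchanges and aggregations inside
the set $V$. Then use Claim~\ref{aggregate} and Lemma~\ref{solves}(ii), with
$q=\lceil\sqrt n\rceil$.
\end{proof}

\subsection{Analyzing \textsc{Step}}
\begin{proof}[Proof of Lemma~\ref{step}]
Let $\ell(v)=\lambda+1$. If $\lambda\ge2K$, Lemma~\ref{band} shows that
$\partial C_v$ meets $W_\lambda$. So $C_v$ is refreshed in all cases, and
\eqref{advance} gives the accuracy.

Put $q=\lceil\sqrt{n/S}\rceil$, and call a cluster \emph{large} if it has more
than $q$ nodes. Before the first step, run Claim~\ref{aggregate} with the
clusters themselves as parts, in $\tO(q+n/q+B)$ rounds. Keep the forests and the
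backbone routes. The sink records the size and the portals of each large
cluster. A large cluster $C$ has $\tO(|C|/q)$ portals.

In a step, neighbors first exchange their estimates. Each tree of the stored
forests then finds out whether it contains or borders a node of $W_\lambda$.
This settles the small clusters. In large clusters, only the portals with a
positive answer report to $\sink$, which then notifies all portals of those
clusters. The portals inform their trees. The sink also broadcasts the total
size $\nu_\lambda$ of the large clusters being refreshed. Together with
Lemma~\ref{solves}(ii), the step takes $\hO(q+\nu_\lambda/q+B)$ rounds.

If $C$ is refreshed at $\lambda\ge2K$, then by Lemma~\ref{band} all its levels
are within $2K+2$ of $\lambda$. So each cluster is refreshed $O(K)$ times, and
$\sum_\lambda\nu_\lambda=\tO(n)$. The total is
$\hO(Sq+n/q+SB)=\hO(\sqrt{nS}+SB)$.
\end{proof}

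\subsection{Analyzing \textsc{Prepare} and \textsc{Jump}}\label{secjump}
We now prove Lemma~\ref{jump}, working in CONGEST.

\subsubsection{Landmark distances}
Let $Y_v=\{u:\dist(v,u)<\mu(v)\}$. W.h.p., for each $v$, either its component in
$H$ has fewer than $s$ nodes, or one of its $s$ nearest nodes is sampled. Hence
$|Y_v|\le s$. The graph $H$ contains $G[U]$, so a node of finite level is
connected in $H$ to a source. For such a node $\mu(v)\le|Y_v|\le s$. In
particular, every jump has $r\le k\le s$.

To compute $\mu$, give landmarks the value $0$ and other nodes the value
$\infty$. To \emph{relax} $C$, find the least value on $\bar C$ and offer that
value plus one to all nodes of $\bar C$. Values never drop below $\mu$. First
relax all clusters once, using Claim~\ref{aggregate}, in $\tO(\sqrt n+D)$
rounds. Then let each cluster relax repeatedly over its own spanning tree, with
period $\tO(|C|)$.

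The edges of a shortest path in $H$ from $v$ to the landmarks come from distinct
clusters. The initial relaxation handles the edge at the landmark. All the other
clusters lie in $Y_v$, so their sizes sum to $O(s\log n)$. The value of $v$ is
therefore exact after $\tO(s)$ further rounds.

\subsubsection{The tables}
Fix $k$ and write $T=T_k$ and $Q=Q_k$. By a Chernoff bound, each $Y_v$ contains
at most $\sigma=O((s/k)\log(N/\eta))$ terminals. Put $\theta=\eta2^{-2kK}$. For
$t\in T$ define
\[
Q^\circ(u,t)=\begin{cases}\mathbf 1[u=t]&u\in T,\\ Q(u,t)&u\notin T.\end{cases}
\]
Initially $Q=0$. Every cluster $C$ repeats the following cycle at its own pace.
\begin{enumerate}
\item Read the current rows $Q^\circ(u,\cdot)$ of the nodes $u\in\partial C$.
Select the terminals that have a nonzero entry in some such row. If there are
more than $\sigma$, keep the $\sigma$ smallest identifiers.
\item For each selected $t$, perform the local solve of a refresh, with $b$
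replaced by $0$ and $y$ by $Q^\circ(\cdot,t)$.
\item Each $v$ with $C_v=C$ overwrites its row $Q(v,\cdot)$ with the results.
Unselected entries, and entries below $\theta$, become $0$.
\end{enumerate}
Rows have at most $\sigma$ nonzero entries. So pipelining and
Lemma~\ref{solves}(iii) give the cycle a fixed period
$\tau_C=\hO(\sigma+|C|)$.

A new entry $Q(v,t)$ is at most $\sum_uP(v,u)Q^\circ(u,t)$. Since $Px\le x$ and
the rows of $P$ sum to at most $1/2$, induction over the cycles shows that at
all times
\begin{equation}\label{invariant}
\sum_{t\in T}Q(v,t)x(t)\le x(v),\qquad Q(v,t)\le2^{-\dist(v,t)},
\end{equation}
and likewise for $Q^\circ$.

Let $F_j(v,t)$ be the total weight of the descending paths from $v$ to $t\in T$
that have length between $1$ and $j$ and no terminal strictly inside. Then
$F_0=0$, $\sum_tF_j(v,t)\le1$, and
\begin{equation}\label{rec}
F_j(v,t)=\hP(v,t)+\sum_{u\notin T}\hP(v,u)F_{j-1}(u,t).
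\end{equation}

\begin{claim}\label{table}
After $\hO(s)$ rounds, every $v$ of finite level with $\mu(v)>3kK+2k+1$
satisfies
\[
Q(v,t)\,x(t)/x(v)\ge F_{2k}(v,t)-4k\eta\qquad\text{for all }t\in T .
\]
\end{claim}
\begin{proof}
Put $\Theta_0=0$ and $\Theta_j(v)=2\tau_{C_v}+\max_u\Theta_{j-1}(u)$, where the
maximum is over $u$ with $\hP(v,u)>0$ and is $0$ if there are none. We show by
induction on $j\le2k$ that, if $\mu(v)>3kK+j+1$, then at all times from
$\Theta_j(v)$ on,
\begin{equation}\label{ind}
Q(v,t)\,x(t)/x(v)\ge F_j(v,t)-2j\eta .
\end{equation}
This is trivial when $F_j(v,t)=0$, so assume otherwise. Then $j\ge1$ and
$0<x(t)\le2^{2kK}x(v)$.

Consider the last completed cycle of $C_v$. By \eqref{invariant}, a terminal
with a nonzero entry on $\partial C_v$ is within distance
$1+\log(1/\theta)\le3kK+1$ of $v$. It thus lies in $Y_v$. There are at most
$\sigma$ such terminals, so none was discarded in step~1.

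By \eqref{invariant} we also have $Q^\circ(\cdot,t)\le x/x(t)$. As in
\eqref{refresh}, the local solve then loses at most $\eta x(v)/x(t)$. The cutoff
in step~3 loses at most $\theta\le\eta x(v)/x(t)$. Hence, for the rows read in
that cycle,
\[
\frac{Q(v,t)x(t)}{x(v)}\ge\sum_u\hP(v,u)\,\frac{Q^\circ(u,t)x(t)}{x(u)}-2\eta .
\]
Every $u$ with $\hP(v,u)>0$ has $\mu(u)\ge\mu(v)-1$, and the cycle began no
earlier than $\Theta_{j-1}(u)$. The induction hypothesis and \eqref{rec} give
\eqref{ind}.

It remains to bound $\Theta_{2k}(v)$. It equals $\sum_i2\tau_{C_{v_i}}$ along
some descending path $(v_i)$ from $v$ with at most $2k$ nodes. All these
clusters lie in $Y_v$. The levels on the path are distinct, so each cluster
occurs at most $K+1$ times. Thus $\sum_i|C_{v_i}|=O(Ks\log n)$, and
$\Theta_{2k}(v)=\hO(k\sigma+s)=\hO(s)$.
\end{proof}

We freeze the table at that time. There are $O(\log n)$ values of $k$, so
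\textsc{Prepare} takes $\hO(s+\sqrt n+D)$ rounds.

\subsubsection{The jumps}
Call a descending path $v_0,\dots,v_{2k}$ \emph{good} if it contains at most $J$
terminals and one of $v_{k+1},\dots,v_{2k}$ is a terminal. Its nodes are
distinct, and $T$ is independent of $\hP$. For a suitable
$J=O(\log(N/\eta))$, Chernoff bounds show that a fixed path fails to be good
with probability at most $\eta n^{-c'}$, where $c'$ grows with $c$. The
descending paths of length $2k$ from a node have total weight at most $1$. By
Markov's inequality and a union bound, w.h.p.\ those that are not good have
total weight at most $\eta$, for every starting node and every $k$.

\paragraph{Correctness.}
By \eqref{invariant}, a jump preserves $y\le x$. Fix $v$ with
$\lambda<\ell(v)\le\lambda+k$. Let $A$ be the set of nodes on descending paths
of length at most $2k$ from $v$. Their levels lie in
$(\lambda-2kK,\lambda+k]$. By Lemma~\ref{band}, $\mu(v)\ge R-k$. Since $K\ge6$,
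every $u\in A$ has
\[
\mu(u)\ge R-3k>4kK-3k\ge3kK+2k+1 .
\]
So Claim~\ref{table} applies throughout $A$. Also $f=0$ on $A$, because sources
are landmarks. By Lemma~\ref{descent}, the good paths from $v$ have total weight
at least $(1-2\eta)^{2k}-\eta\ge1-5k\eta$.

Let $\varphi_i(u)$ be the ratio $y(u)/x(u)$ after $i$ iterations of the jump. A
terminal $t\in A$ always meets the upper bound in \eqref{window}. If it misses
the lower bound, then $y(t)<\eta x(t)$. So the unannounced terminals of $A$ cost
at most $\eta$, as does rounding. By Claim~\ref{table}, for $u\in A$,
\begin{equation}\label{iter}
\varphi_i(u)\ge\sum_{t\in A\cap T}F_{2k}(u,t)\,\varphi_{i-1}(t)-(4kn+2)\eta .
\end{equation}
For $u\in A$ with $\ell(u)\le\lambda$, put $\Phi_i(u)=1$ for all $i$. For the
other $u\in A$, put
\[
\Phi_0(u)=0,\qquad\Phi_i(u)=\sum_{t\in A\cap T}F_{2k}(u,t)\,\Phi_{i-1}(t).
\]
Induction with \eqref{iter} gives
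$\varphi_i\ge(1-\alpha)\Phi_i-i(4kn+2)\eta$ on $A$.

A good path from $v$ contains a terminal of level at most $\lambda$, since
$\ell(v_k)\le\lambda$. Cut it at the first such terminal. The resulting prefix
splits at its terminals into at most $J$ segments, so its weight is counted in
$\Phi_J(v)$. The good paths that share a prefix have total weight at most that
of the prefix. Hence $\Phi_J(v)\ge1-5k\eta$, and
\[
\varphi_J(v)\ge1-\alpha-5k\eta-J(4kn+2)\eta\ge1-\alpha-N^4\eta .
\]
The last inequality uses $k\le n$ and $J\le N$. The latter holds because
$\epsilon\ge2^{-n}$ makes $J=O(n+\log N)$.

\paragraph{Time.}
An iteration with $j$ announcements takes $\tO(j+D)$ rounds. Suppose $t$
announces during \textsc{Jump}$(\lambda,k)$. Since $y\le x$, \eqref{window}
gives $\ell(t)\le\lambda+k+K+1$. If $\ell(t)\le\lambda$, then $x(t)\le2y(t)$,
and so $\ell(t)\ge\lambda-2kK-1$. Jumps of length $k$ start at least $k$ levels
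apart. So each $t\in T_k$ announces in only $O(K)$ of them, at most $J$ times in
each. The total number of announcements is
$O(KJ)\sum_k|T_k|=\tO(n/r)$. This completes the proof of Lemma~\ref{jump}.\qed

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{lower}]
Take a star or a path with unit weights. Let $\sink$ be a leaf, and let its
neighbor $a$ be the only source. Then $x=b_a$ on all of $U$. The inputs $b_a=2$
and $b_a=8$ require different outputs at every node of $U$. Fix random bits for
which both executions succeed. On the path, the far end cannot distinguish them
in fewer than $D-1$ rounds. On the star, each of the other $\Delta-1$ leaves
must hear from $a$ in at least one execution, so one execution lasts at least
$(\Delta-1)/2$ rounds.

The last bound adapts the reduction of~\cite{FGLPSY}. Das Sarma et
al.~\cite{DasSarma} give networks with $O(n)$ edges and diameter $O(\log n)$ on
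which deciding w.h.p.\ whether two given nodes are connected in a marked
subgraph needs $\sqrt n/\log^{O(1)}n$ CONGEST rounds. Replace every node by a
balanced binary tree with one leaf per incident edge. The new graph has
$n'=\Theta(n)$ nodes, degree at most $3$ and diameter $O(\log^2n)$. The original
network simulates it round by round.

Give tree edges and marked edges weight $n'^3$, and all other edges weight $1$.
Put a source $a$ with $b_a=2$ in the tree of one given node, and $\sink$ in the
tree of the other. Then $d_ax(a)\ge2$. If the two nodes are connected by marked
edges, then $x(a)\le2/n'^2$. Otherwise a cut of at most $2n'$ unit edges
separates them, and $x(a)\ge1/n'$. The estimate at $a$ distinguishes the two
cases.
\end{proof}

\subsection{Effective Resistance Computation}
Make $v$ the sink and inject a unit current at $u$. Then $x(u)$ is the effective
resistance between $u$ and $v$, and $d_ux(u)\ge1$. Under the assumptions of
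Theorem~\ref{main}, part (b) with $\kappa=1/2$ computes it to relative error
$\epsilon$ in $\hO(\sqrt n+D+\Delta)$ GP-CONGEST rounds.

\section{Extension to General Laplacian Systems}\label{general}
We keep the assumptions on integrality and on $\epsilon$. If $b$ has entries of
both signs on $U$, solve separately for its positive and negative parts there,
and subtract. By linearity, the error at $v$ is at most
$\epsilon\,(g|b|)(v)+2\kappa/d_v$. This takes two calls to Theorem~\ref{main}.
The corresponding bound in~\cite{GB} is multiplied by the number of negative
entries.

The ground also need not be a processor. An invertible symmetric diagonally
dominant matrix with nonpositive off-diagonal entries is the matrix $M$ of a
connected graph with one added ground vertex. Our algorithms communicate with
$\sink$ only as the root of the backbone. So Theorem~\ref{main} holds for
$Mx=b$, $b\ge0$, on any connected network on $U$ that has a designated root and
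contains the off-diagonal support of $M$. Here $D$ and $\Delta$ refer to that
network, and $\Ds$ is the number of strictly dominant rows.

\section{Conclusion and Future Work}\label{conclusion}
Seen through a suitable cover, a one-sink system is nearly an acyclic
recurrence, and it can be shortcut in the manner of a shortest-path problem. Two
gaps remain. For all coordinates in CONGEST at polylogarithmic diameter, our
upper bound is $n^{3/4+o(1)}$, while the lower bound we know is about
$\sqrt n$. In GP-CONGEST, we do not know whether $\hO(\sqrt n+D+\Delta)$ rounds
suffice for $\kappa=0$ when the sink has polynomially many neighbors.

\end{document}
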